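\documentclass[runningheads]{llncs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{fullpage}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\wid}{width}

\begin{document}

\title{An Alternating Protocol for High-Accuracy Linear Arrow-Debreu Market Equilibria with Nearly Linear Two-Party Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Alternating Protocol for Linear Arrow-Debreu Markets}
\institute{}
\maketitle

\begin{abstract}
In the partially distributed algorithm of Chen, Lu and Lu, an agent's only task is to check her best bang per buck. We ask how much agents have to communicate in order to reach a linear Arrow-Debreu market equilibrium with positive prices, when one exists. A market with $N$ agents and goods has up to $\Theta(N^2)$ private utilities, and its equilibrium prices can differ by exponential factors even when the data are polynomially bounded.

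For such data and public endowments, as in bijective markets, we give a deterministic two-party protocol that finds every price and every agent's utility within a factor $e^{\pm\delta}$ using $O(N\log N\log(N/\delta))$ bits. This is optimal up to a factor $O(\log N)$. If the utilities are integers and no cycle of logarithmic length is exactly tied, the protocol finds an exact equilibrium using $O(N\log^3N)$ bits. Both bounds hold for any number of parties on a shared channel where silence is free. When the endowments are private and strictly positive, two parties obtain the same approximation of prices and utilities with $N\,\mathrm{polylog}(N/\delta)$ bits.
\end{abstract}

\section{Introduction}
A market coordinates people who each know only their own tastes. Arrow and Debreu \cite{AD} proved that, under mild conditions, there are prices at which all their plans fit together. Hayek \cite{Hayek} argued that the merit of prices lies in how little information they require. Once equilibrium prices and bundles are posted, each agent can indeed confirm them with a single bit. This paper is about the cost of \emph{finding} them.

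A linear Arrow-Debreu market has a set $A$ of $n$ agents and a set $G$ of $m$ divisible goods. We write $N=n+m$. Agent $i$ owns a rational amount $w_{ij}\geq0$ of good $j$, where $\sum_iw_{ij}=1$, and she values a bundle $x_i$ at $\sum_ju_{ij}x_{ij}$. Prices $p>0$ and bundles $x\geq0$ form an \emph{equilibrium} if the following hold.
\begin{itemize}
\item \emph{Market Clearance}: $\sum_ix_{ij}=1$ for every $j$, and $p\cdot x_i=p\cdot w_i$ for every $i$.
\item \emph{Buyer Optimality}: $x_{ij}>0$ only if $j$ maximizes the bang per buck $u_{ij}/p_j$ of agent $i$.
\end{itemize}
We assume throughout that every agent owns something and wants something, and that an equilibrium exists. In the input market, nonzero utilities lie in $[1,U]$ and nonzero endowments are at least $1/W$, for public bounds $U,W\geq2$. A market is \emph{bijective} if $w$ is the identity matrix, and it is a \emph{Fisher market} if $w_{ij}$ does not depend on $j$.

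Devanur, Garg and V\'egh \cite{DGV} described the equilibria of a bijective market by the convex program
\begin{equation}\label{eq:cp}
\begin{gathered}
\min\ \sum_jp_j\ln\frac{p_j}{\beta_j}-\sum_{i,j}b_{ij}\ln u_{ij}\\
\text{subject to}\quad\sum_ib_{ij}=p_j,\quad\sum_jb_{ij}=p_i,\quad u_{ij}\beta_i\leq p_j,\quad p\geq1,\quad b,\beta\geq0.
\end{gathered}
\end{equation}
Here $b_{ij}$ is the money that $i$ spends on $j$, and $1/\beta_i$ is her best bang per buck. Chen, Lu and Lu \cite{CLL} proposed to alternate between a central step on $b$ and a distributed step in which each agent resets $\beta_i=\min_jp_j/u_{ij}$. Their central step projects onto the feasible set, so it needs the whole utility matrix. We keep their division of labor, but our center starts with no knowledge of the utilities. It learns about them only when an agent finds that a constraint $u_{ij}\beta_i\leq p_j$ is violated.

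\subsubsection{Cutting Planes for Matching.}
The closest precedent is due to Blikstad, van den Brand, Efron, Mukhopadhyay and Nanongkai \cite{BBEMN}. They showed that two parties can solve bipartite matching, and transshipment with polynomially bounded integer data, with $O(n\log^2n)$ bits. The parties maintain a polytope of dual solutions and repeatedly announce an edge violated by its center of gravity. After $O(n\log n)$ cuts the volume is so small that integrality finishes the job.

Markets present two further obstacles. First, (\ref{eq:cp}) is convex in the prices, and these can range over $U^{\Omega(n)}$. An error $\delta$ relative to the total wealth says nothing about an agent whose share of the wealth is below $\delta$. Second, exact prices can be products of $\Omega(n)$ utilities, even in a Fisher market. In both cases the usual analysis calls for exponentially small error, and hence quadratically many cuts. This is no better than announcing the input.

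\subsection{Our Results: Alternating Protocols for Exchange Markets}
We measure communication in two ways. In the \emph{$k$-party model} the agents are divided among $k$ parties, who write on a common blackboard. In the \emph{open-outcry model} every agent acts for herself. In each round any agent may offer a message, and either one arbitrarily chosen offer is heard by everybody, or everybody learns that there was none. Only what is heard is charged. A round can be simulated by $k$ parties with $k$ additional bits. In both models agents follow the protocol, and the output must be determined by the transcript.

Our notion of approximation gives the same relative guarantee to every agent, however poor.
\begin{definition}\label{def:approx}
A pair $(p,x)$ is a \emph{$\delta$-equilibrium} if
\begin{enumerate}
\item[(i)] market clearance holds exactly;
\item[(ii)] $x_{ij}>0$ implies $u_{ij}/p_j\geq e^{-\delta}\max_{j'}u_{ij'}/p_{j'}$;
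\item[(iii)] there is an exact equilibrium in which every price and every agent's utility is within a factor $e^{\pm\delta}$ of its value in $(p,x)$.
\end{enumerate}
\end{definition}
Consider the bipartite graph of pairs with $u_{ij}>0$. A cycle $i_1j_1i_2j_2\cdots i_hj_h$ in it is \emph{tied} if $\prod_ru_{i_rj_r}=\prod_ru_{i_{r+1}j_r}$, where $i_{h+1}=i_1$. The absence of tied cycles is a usual nondegeneracy condition (cf.\ \cite{Orlin,DGM}). We need it only for short cycles, and only for exact solutions.

\begin{theorem}\label{thm:main}
Suppose that the endowments are public. There are deterministic open-outcry protocols with the following guarantees.
\begin{enumerate}
\item[(a)] For real utilities and any $\delta\in(0,\frac12]$, a $\delta$-equilibrium is found in $O\big(N\log\frac{N\log(UW)}{\delta}\big)$ rounds.
\item[(b)] For integer utilities with no tied cycle of length at most $2\lceil\log_2N\rceil$, an exact equilibrium is found in $O(N\log N\log(UW))$ rounds.
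\end{enumerate}
In both cases the number of bits is $O(\log N)$ times the bound on rounds. In the $k$-party model it is $O(k+\log N)$ times that bound.
\end{theorem}
With shared random bits and rational input, all internal computation can be done in polynomial time, and the bounds then hold with high probability. Deciding whether a bipartite graph has a perfect matching amounts to testing whether all prices are equal in a Fisher market with equal budgets and $0/1$ utilities, for which $\delta=\Theta(1/n)$ suffices. Part (a) thus extends the $O(n\log^2n)$ bound of \cite{BBEMN} from this problem to exchange markets at no extra cost.

In a general market the endowments are private as well. Jain's reduction to bijective markets \cite{Jain} creates up to $nm$ agents, so a different argument is needed.
\begin{theorem}\label{thm:private}
Suppose that the endowments are private and are positive multiples of $1/W$. For $\delta\in(0,\frac12]$, a deterministic $k$-party protocol with $O(kN\log^8(NUW/\delta))$ bits finds $(p,x)$ that sells every good exactly, satisfies (ii) and (iii) of Definition~\ref{def:approx}, and has every agent's spending within a factor $e^{\pm\delta}$ of her income.
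\end{theorem}
Corollary~\ref{cor:zero} allows zero endowments, with a weaker notion of approximation. We make no claim about running time in these two results. Finally, a counting argument shows that Theorem~\ref{thm:main}(a) is optimal for two parties up to a factor $O(\log n)$ in bijective markets.
\begin{theorem}\label{thm:lower}
For bijective markets, every two-party protocol with success probability at least $2/3$ needs $\Omega\big(n\log\frac{n\log U}{\delta}\big)$ bits for the task in Theorem~\ref{thm:main}(a), and $\Omega(n\log(nU))$ bits for the task in Theorem~\ref{thm:main}(b).
\end{theorem}

Our protocol alternates between
\begin{enumerate}
\item a central step, which posts prices and a value $\beta_i$ for each agent from the center of a polytope in \emph{logarithmic} coordinates, and
\item a distributed step, in which an agent may \emph{bid} by naming a good whose bang per buck exceeds $1/\beta_i$.
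\end{enumerate}
The central step depends only on the transcript. Everybody can therefore simulate it, and the prices are never transmitted. The analysis has two parts, one for each obstacle above.
\begin{itemize}
\item Silence bounds all unknown utilities from above. We solve the market in which these bounds are the utilities. Its equilibrium either is a true equilibrium or gives a cut that is linear in the logarithmic coordinates. The range of the prices then enters only through a double logarithm.
\item The polytope never has to become exponentially small. Once it is thin in the direction of a bid, the bidder discloses that utility. The disclosed pairs are nearly tight at equilibrium, so without ties they form a graph of logarithmic girth, which has $O(N)$ edges.
\end{itemize}

\subsection{Related Work}
\subsubsection{Connection to the alternating algorithm.}
We do not use the convergence analysis of \cite{CLL}, because the constraints that couple $b$ and $\beta$ can stall the alternation. Take two agents with $u_{i1}=2$ and $u_{i2}=1$, and let $b_{ij}=\frac12$, $p=(1,1)$ and $\beta=(\frac12,\frac12)$. The derivative of the objective in $b_{ij}$ is $1$ for $j=1$ and $1+\ln2$ for $j=2$. Since (\ref{eq:cp}) requires $p\geq1$, a gradient step projected onto its feasible set does not move, and neither does $\beta$. Yet every equilibrium has $p_1=2p_2$.

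\subsubsection{Dynamics and computation.}
Proportional response converges in linear Fisher markets \cite{Zhang,BDX}, and a lazy version converges in exchange markets \cite{BDR,CCT}. It sends a number along every edge in every round. Exact equilibria of linear exchange markets can be computed in polynomial time \cite{Jain,Ye,DGM}, and even in strongly polynomial time \cite{GV}. Algorithms that observe aggregate demand appear in \cite{CPV,BGH}. Jiang, Lee, Song and Wong \cite{JLSW} recast (\ref{eq:cp}) as a convex-concave game in $O(n)$ variables and solve it by cutting planes, run to exponentially small error. Our Lemma~\ref{lem:compare} is a logarithmic relative of the inequality of Arrow, Block and Hurwicz \cite{ABH}. Other logarithmic inequalities underlie \cite{BDR,CCT}.

\subsubsection{Communication in markets.}
The size of the messages needed to verify an outcome is studied in \cite{MR,NS}, and the role of interaction in \cite{DNO,Nisan}. Cutting planes were used for distributed linear programming in \cite{VWW}, and a combinatorial variant of the matching protocol is given in \cite{CJSY}. We know of no earlier subquadratic communication bound for linear exchange markets under either guarantee of Theorem~\ref{thm:main}.

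\subsubsection{Sources of techniques.}
Excluding short cycles in order to make a graph sparse is familiar from the isolation of matchings \cite{FGT}. Proposition~\ref{pro:stable} extends O'Cinneide's perturbation bound for Markov chains \cite{OC} to markets. Lemma~\ref{lem:sketch} follows the expander-based sparsification of directed Laplacians in \cite{CKPPRSV}. Lemma~\ref{lem:anchor} is analogous to the $\ell_\infty$ analysis of steepest descent for L-convex functions \cite{KS}.

\section{Preliminaries}\label{sec:prelim}
Putting $b_{ij}=p_jx_{ij}$ and $\beta_i=\min_jp_j/u_{ij}$, an equilibrium is a triple $p,\beta>0$, $b\geq0$ such that
\begin{equation}\label{eq:eq}
\sum_ib_{ij}=p_j,\qquad\sum_jb_{ij}=\sum_jw_{ij}p_j,\qquad u_{ij}\beta_i\leq p_j\ \text{ with equality if }b_{ij}>0.
\end{equation}
The utility of agent $i$ is then $p\cdot w_i/\beta_i$. We use the following known facts.
\begin{theorem}[\cite{Gale,Jain,DGV}]\label{thm:known}
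Whether a linear market has an equilibrium with positive prices depends only on which $u_{ij}$ and $w_{ij}$ are nonzero. It has one if all utilities are positive and every agent owns something. For rational data, a rational equilibrium can be found in polynomial time whenever an equilibrium exists.
\end{theorem}

\subsection{Potentials and Circulations}
Let $V$ be the disjoint union of $A$ and $G$. The \emph{potential} of an equilibrium is the vector $z\in\mathbb R^V$ with $z_i=\ln\beta_i$ and $z_j=\ln p_j$. We often name an equilibrium by its potential. Adding a constant to $z$ only rescales money. Define
\[\Delta_{ij}(z)=z_j-z_i,\qquad s_{ij}(z)=\Delta_{ij}(z)-\ln u_{ij}.\]
We call $s_{ij}(z)$ the \emph{slack} of the pair. It is $+\infty$ if $u_{ij}=0$.

An equilibrium has a \emph{spending arc} $i\to j$ with flow $b_{ij}$ whenever $b_{ij}>0$, and an \emph{income arc} $j\to i$ with flow $w_{ij}p_j$ whenever $w_{ij}>0$. Conditions (\ref{eq:eq}) say that these flows form a circulation, that all slacks are nonnegative, and that spending arcs have slack zero. We write $w'\approx_\eta w$ if $e^{-\eta}w_{ij}\leq w'_{ij}\leq e^\eta w_{ij}$ for all $i,j$, and likewise for utilities. The next three statements are proved in Appendix~\ref{app:structure}.

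\begin{lemma}\label{lem:cut}
Let $z$ and $z'$ be equilibria of markets $(u,w)$ and $(u',w')$, where $w'\approx_\eta w$ and $\eta\geq0$. Let $d=z'-z$, and let $\emptyset\neq S\subsetneq V$ satisfy $\min_Sd-\max_{V\setminus S}d>2\eta$. If no spending arc of $z$ leaves $S$ and no spending arc of $z'$ enters $S$, then no arc of $z$ has exactly one end in $S$.
\end{lemma}

\begin{proposition}\label{pro:stable}
Let $u'\approx_\eta u$ and $w'\approx_\eta w$. For every equilibrium $z'$ of $(u',w')$ there is an equilibrium $z''$ of $(u,w)$ with $\|z''-z'\|_\infty\leq N\eta$.
\end{proposition}

\begin{proposition}\label{pro:range}
The input market has an equilibrium $z^*\in[0,R]^V$, where $R=\lceil N\ln(mUW)\rceil$.
\end{proposition}

\subsection{Centers of Polytopes}
For a convex body $K\subset\mathbb R^V$ and a linear function $a$, let $\wid_a(K)=\max_Ka-\min_Ka$. Let $g$ be the center of gravity of $K$. We call $c$ a \emph{center} of $K$ if $|a(c)-a(g)|\leq\wid_a(K)/(20N)$ for every linear $a$.

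\begin{lemma}\label{lem:volume}
If $c$ is a center of $K$, $a\neq0$ and $0\leq\eta\leq0.06\wid_a(K)/N$, then the set $\{z\in K:a(z)\geq a(c)-\eta\}$ has volume at most $\frac34\vol(K)$.
\end{lemma}
\begin{proof}
Normalize $a$ to unit length. By Gr\"unbaum's theorem \cite{Grunbaum}, the part of $K$ with $a(z)\geq a(g)$ has volume at most $(1-1/e)\vol(K)$. The rest of our set lies in a slab of thickness $0.11\wid_a(K)/N$. Let $\sigma$ be the largest volume of a section of $K$ on which $a$ is constant. Then $K$ contains two cones over this section whose heights add up to $\wid_a(K)$, so $\vol(K)\geq\sigma\wid_a(K)/N$. The slab therefore contributes at most $0.11\vol(K)$, and $1-1/e+0.11<\frac34$.\qed
\end{proof}

\section{Alternating Protocol}\label{sec:algo}
In this section the endowments are public. The protocol has a rational parameter $\varepsilon\in(0,1]$. It maintains a polytope $K$ and a set $F$ of pairs whose utilities have been disclosed. Centers, roundings and equilibria are selected by fixed rules, so that everybody obtains the same ones.

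\begin{algorithm}
\caption{Alternating protocol}\label{alg}
\begin{algorithmic}[1]
\STATE $K=[-1,R+1]^V$ and $F=\emptyset$.
\LOOP
\STATE \emph{Central step.} Take a center $c$ of $K$. Post rationals $\bar p_j\in[e^{c_j-2\varepsilon},e^{c_j-\varepsilon}]$ and $\bar\beta_i\in[e^{c_i+\varepsilon},e^{c_i+2\varepsilon}]$.
\STATE \emph{Distributed step.} Agent $i$ bids a pair $(i,j)\notin F$ with $u_{ij}\bar\beta_i>\bar p_j$, if she has one.
\IF{a bid $(i,j)$ is heard and $\wid_{\Delta_{ij}}(K)\leq100N\varepsilon$}
\STATE Agent $i$ discloses $u_{ij}$, and $(i,j)$ is added to $F$.
\ELSIF{a bid $(i,j)$ is heard}
\STATE $K=K\cap\{z:\Delta_{ij}(z)\geq\Delta_{ij}(c)-6\varepsilon\}$.
\ELSE
\STATE Let $\hat u_{ij}=u_{ij}$ on $F$ and $\hat u_{ij}=\bar p_j/\bar\beta_i$ outside $F$. Compute an equilibrium $(p,\beta,b)$ of $(\hat u,w)$.
\STATE If $b$ vanishes outside $F$, output this equilibrium and stop.
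\STATE $K=K\cap\{z:\sum_{(i,j)\notin F}b_{ij}\Delta_{ij}(z-c)\leq0\}$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The posted values satisfy
\begin{equation}\label{eq:posted}
\Delta_{ij}(c)-4\varepsilon\leq\ln(\bar p_j/\bar\beta_i)\leq\Delta_{ij}(c)-2\varepsilon.
\end{equation}
In a silent round we have $\hat u\geq u$, so we call $(\hat u,w)$ the \emph{optimistic market}. Its utilities are positive, so it has an equilibrium.

\subsection{Convergence}
The following inequality compares the equilibria of two markets. We first use it to analyze the protocol, and we prove it in the next subsection. Let $\psi(t)=e^t-1-t\geq0$.

\begin{lemma}\label{lem:compare}
Let $(p,\beta,b)$ and $(p',\beta',b')$ be equilibria of $(u,w)$ and $(u',w')$, where $u'\leq u$. Let $d=z'-z$ be the difference of their potentials. Then
\begin{equation}\label{eq:compare}
\sum_{i,j}b_{ij}\Delta_{ij}(d)+\sum_{i,j}w_{ij}p_j\,\psi(\Delta_{ij}(d))\leq\sum_{i,j}(w_{ij}-w'_{ij})\,p'_j\,e^{-d_i}.
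\end{equation}
\end{lemma}

The next theorem needs no assumption on ties. It says that the only utilities ever disclosed are those of goods that are nearly best at equilibrium.

\begin{theorem}\label{thm:rate}
Let $z^*\in[0,R]^V$ be an equilibrium, and let $\tau$ be the number of pairs with $s_{ij}(z^*)\leq110N\varepsilon$. Algorithm~\ref{alg} outputs an exact equilibrium. It discloses at most $\tau$ utilities and takes at most $N\log_{4/3}\frac{R+2}{2\varepsilon}+\tau+1$ rounds.
\end{theorem}
\begin{proof}
If the protocol stops, then $u_{ij}\beta_i\leq\hat u_{ij}\beta_i\leq p_j$ for all pairs, and both inequalities are tight when $b_{ij}>0$. So the output satisfies (\ref{eq:eq}).

We claim that $K$ always contains the cube $Q=z^*+[-\varepsilon,\varepsilon]^V$. This holds initially. Note that $|\Delta_{ij}(z)-\Delta_{ij}(z^*)|\leq2\varepsilon$ for $z\in Q$. If $(i,j)$ is bid, then (\ref{eq:posted}) gives
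\begin{equation}\label{eq:bid}
\Delta_{ij}(z^*)\geq\ln u_{ij}>\Delta_{ij}(c)-4\varepsilon,
\end{equation}
so a cut made after a bid keeps $Q$.

In a silent round, apply Lemma~\ref{lem:compare} with the optimistic market as the unprimed one and $z'=z^*$. The right side of (\ref{eq:compare}) is zero, and spending arcs have slack zero in their own market. Hence
\[\sum_{i,j}b_{ij}\big(\Delta_{ij}(z^*)-\ln\hat u_{ij}\big)\leq0.\]
The terms with $(i,j)\in F$ equal $b_{ij}s_{ij}(z^*)\geq0$. Dropping them and using (\ref{eq:posted}), we get
\[\sum_{(i,j)\notin F}b_{ij}\big(\Delta_{ij}(z^*)+2\varepsilon-\Delta_{ij}(c)\big)\leq0.\]
So this cut also keeps $Q$, which proves the claim.

Lemma~\ref{lem:volume} applies to both kinds of cut. After a bid, we have $6\varepsilon\leq0.06\wid_{\Delta_{ij}}(K)/N$. After silence, the cut passes through $c$, and its linear function is nonzero because some good has a positive coefficient. The volume starts at $(R+2)^N$ and never falls below $(2\varepsilon)^N$. There are therefore at most $N\log_{4/3}\frac{R+2}{2\varepsilon}$ cuts.

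Every other round, except the last, discloses a new pair $(i,j)$. By (\ref{eq:bid}), and since $z^*\in K$ and $c$ is a center,
\[s_{ij}(z^*)<\Delta_{ij}(z^*-c)+4\varepsilon\leq\Big(1+\frac1{20N}\Big)100N\varepsilon+4\varepsilon\leq110N\varepsilon.\]
So there are at most $\tau$ such rounds.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}
Since the flows of $z$ form a circulation, $\sum b_{ij}\Delta_{ij}(d)=\sum w_{ij}p_j\Delta_{ij}(d)$. The left side of (\ref{eq:compare}) therefore equals
\[\sum_{i,j}w_{ij}p_j\big(e^{d_j-d_i}-1\big)=\sum_{i,j}w_{ij}p'_je^{-d_i}-\sum_jp_j.\]
On a spending arc of $z'$ we have $\Delta_{ij}(z')=\ln u'_{ij}\leq\ln u_{ij}\leq\Delta_{ij}(z)$, that is, $d_j\leq d_i$. Hence
\[\sum_{i,j}w'_{ij}p'_je^{-d_i}=\sum_{i,j}b'_{ij}e^{-d_i}\leq\sum_{i,j}b'_{ij}e^{-d_j}=\sum_jp_j.\]
The two displays give (\ref{eq:compare}).\qed

\subsection{Proof of Theorem~\ref{thm:main}}
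It remains to choose $\varepsilon$ so that $\tau=O(N)$. Both parts use the following observation. The potentials cancel in an alternating sum around a cycle. So if all pairs on a cycle $i_1j_1\cdots i_hj_h$ have slack in $[0,\sigma]$ at some vector $z$, then
\begin{equation}\label{eq:cycle}
\Big|\ln\prod_ru_{i_rj_r}-\ln\prod_ru_{i_{r+1}j_r}\Big|\leq h\sigma.
\end{equation}

\subsubsection{Exact equilibria.}
Let $\ell=\lceil\log_2N\rceil$, $\sigma=1/(2\ell U^\ell)$ and $\varepsilon=\sigma/(110N)$. For $h\leq\ell$, the two products in (\ref{eq:cycle}) are integers in $[1,U^\ell]$. If they differ, their logarithms differ by at least $U^{-\ell}>h\sigma$. Thus a cycle of length at most $2\ell$ among the pairs counted by $\tau$ would be tied. By assumption there is none.

A graph on $N$ vertices with no cycle of length at most $2\ell$ has $O(N^{1+1/\ell})$ edges \cite{AHL}, so $\tau=O(N)$. Since $\log(R/\varepsilon)=O(\log N\log(UW))$, Proposition~\ref{pro:range} and Theorem~\ref{thm:rate} give the bound on rounds. A bid costs $O(\log N)$ bits, and all disclosures together cost $O(N\log U)$ bits. This proves part (b).

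\subsubsection{Approximate equilibria.}
We solve a slightly perturbed market exactly. Let $\eta=1/\lceil3N/\delta\rceil$. Let $\Lambda$ be the set of numbers in $[1,U]$ of the form $2^a(1+t\eta)$ with integers $a\geq0$ and $0\leq t<1/\eta$. Then $|\Lambda|=O(\eta^{-1}\log U)$. Put
\[L=2N^4|\Lambda|^2,\qquad\sigma=\frac{\eta}{4LN}.\]
Each agent rounds her nonzero utilities down to values $\lambda_{ij}\in\Lambda$, and sets $\lambda_{ij}=0$ if $u_{ij}=0$. Given a public matrix $r\in\{1,\dots,L\}^{A\times G}$, she acts on the utilities
\[\tilde u_{ij}=\lambda_{ij}(1+\eta r_{ij}/L).\]
We have $\tilde u\approx_\eta u$, and the nonzero entries of $\tilde u$ lie in $[1,2U]$.

\begin{lemma}\label{lem:perturb}
All but a fraction $2^{-N}$ of the matrices $r$ have the following property: for every input $u$ and every $z\in\mathbb R^V$, fewer than $2N$ pairs have slack in $[0,\sigma]$ with respect to $\tilde u$.
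\end{lemma}
\begin{proof}
Choose $r$ uniformly. Fix a set $H$ of $2N$ pairs and values $\lambda_{ij}\in\Lambda$ for them. There are at most $(N^2|\Lambda|)^{2N}$ such choices. Fix a spanning forest of $H$ and condition on $r$ there. At least $N$ pairs of $H$ lie outside the forest, and each closes a cycle of length at most $N$.

If some $z$ gives all of $H$ slack in $[0,\sigma]$, then (\ref{eq:cycle}) confines $\ln\tilde u_{ij}$, for each of these pairs, to a fixed interval of length $N\sigma=\eta/(4L)$. The $L$ possible values of $\ln\tilde u_{ij}$ are at least $\eta/(2L)$ apart. So this event has probability at most $L^{-N}$. The union bound gives $(N^4|\Lambda|^2/L)^N=2^{-N}$.\qed
\end{proof}

Fix one such $r$ in advance, and run Algorithm~\ref{alg} on $(\tilde u,w)$ with $\varepsilon=\sigma/(110N)$ and with $2U$ in place of $U$. This market has an equilibrium by Theorem~\ref{thm:known}. We have $\tau<2N$ and $\log(R/\varepsilon)=O(\log(N\log(UW)/\delta))$, and a disclosure costs $O(\log|\Lambda|)$ bits. The stated costs follow from Theorem~\ref{thm:rate}.

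The output is an exact equilibrium of $(\tilde u,w)$. It therefore satisfies (i), and it satisfies (ii) because $2\eta\leq\delta$. By Proposition~\ref{pro:stable}, its potential is within $N\eta$ of an equilibrium of $(u,w)$. The quantities $p\cdot w_i/\beta_i$ in the two equilibria then agree within $e^{\pm2N\eta}$, so the true utilities agree within $e^{\pm(2N+1)\eta}$. This gives (iii) and proves part (a).\qed

\begin{remark}
The deterministic protocols may use the exact center of gravity. For polynomial time, choose $r$ at random and let $c$ be the average of polynomially many nearly uniform points of $K$, which can be sampled by a random walk \cite{BV}. Since $K$ contains a cube of side $2\varepsilon$, this point is still a center, with high probability, after rounding to a grid of mesh $\varepsilon/(20N)$. All numbers then have polynomial length, and Theorem~\ref{thm:known} solves the optimistic markets.
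\end{remark}

\section{Private Endowments}\label{sec:private}
We now assume that the $w_{ij}$ are private positive multiples of $1/W$. The plan is to replace them by a public model that is accurate near the current prices, solve the model by Theorem~\ref{thm:main}(a), and repeat.

For a vector $v$, let $\osc(v)=\max v-\min v$. For price vectors, let $D(p,p')=\osc(\ln p-\ln p')$. With positive endowments, the income arcs connect $V$. This makes the equilibrium potential unique up to a constant. Indeed, if the difference $d=z'-z$ of two equilibria were not constant, then $d_j\geq d_i$ on the spending arcs of $z$ and $d_j\leq d_i$ on those of $z'$. The set where $d$ is largest would then contradict Lemma~\ref{lem:cut} with $\eta=0$.

Write $z^*$ for the equilibrium of $(u,w)$. Each good $j$ is wanted by some agent $i$, whose utility is at most $mU$. Hence $p^*_j\geq\beta^*_i\geq p^*\cdot w_i/(mU)\geq\sum_{j'}p^*_{j'}/(mUW)$, and
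\begin{equation}\label{eq:gamma}
\osc(\ln p^*)\leq\Gamma:=\ln(mUW).
\end{equation}

\subsection{Convergence}
Our first tool keeps the prices from moving far. Given an \emph{anchor} $\bar p>0$, each agent privately computes $\bar\beta_i=\min_j\bar p_j/u_{ij}$, which is the distributed step of \cite{CLL}. She then adopts the \emph{anchored utilities}
\[\bar u_{ij}=\max\Big\{u_{ij},\frac{\bar p_j}{2\bar\beta_i}\Big\}.\]
Let $\bar z=(\ln\bar\beta,\ln\bar p)$.

\begin{lemma}\label{lem:anchor}
Let $z$ be an equilibrium of $(\bar u,w')$ with prices $p$, for any endowments $w'$. Then $\osc(z-\bar z)\leq\ln2$. If $w'=w$, then also $D(p,p^*)\leq\max\{0,D(\bar p,p^*)-\ln2\}$.
\end{lemma}

Our second tool summarizes a matrix. For $M\in\mathbb R_+^{A\times G}$ and $\xi\in\mathbb R^V$, let $\|\xi\|_M^2=\sum_{i,j}M_{ij}(\xi_i-\xi_j)^2$.

\begin{lemma}\label{lem:sketch}
One can assign to each $M\in\{0,\dots,T\}^{A\times G}$ a \emph{sketch} of $O(N\log^6(NT))$ bits with the following property. If $\hat M$ has the same sketch as $M$, then it has the same row and column sums, and
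\begin{equation}\label{eq:sketch}
\Big|\sum_{i,j}(M_{ij}-\hat M_{ij})\,\xi_i\,\xi'_j\Big|\leq\frac1{250}\|\xi\|_M\|\xi'\|_M\qquad\text{for all }\xi,\xi'\in\mathbb R^V.
\end{equation}
\end{lemma}
Both lemmas are proved in the next subsection.

A \emph{refinement step} from positive integer prices $p^0$ works as follows. Each party announces the sketch of its own rows of the integer matrix $(Ww_{ij}p^0_j)$. Everybody replaces these endowment rows by the lexicographically first rows, with entries in $\{\frac1W,\frac2W,\dots,1\}$, that give the same sketch. This defines public endowments $\hat w$ with unit column sums. By the Cauchy-Schwarz inequality over the parties, (\ref{eq:sketch}) holds for $M=(w_{ij}p^0_j)$ and $\hat M=(\hat w_{ij}p^0_j)$. It continues to hold if $p^0$ is rescaled.

For the analysis, scale $\bar p$ so that $\sum_j\bar p_j=1$, and let $\|\xi\|^2=\sum_{i,j}w_{ij}\bar p_j(\xi_i-\xi_j)^2$. The weights sum to one, so $\|\xi\|\leq\osc(\xi)$.

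\begin{lemma}\label{lem:refine}
Let $z^0\in\mathbb R^V$ equal $\ln p^0$ on the goods and satisfy $\osc(z^0-\bar z)\leq1$. Let $z$ and $\hat z$ be equilibria of $(\bar u,w)$ and $(\bar u,\hat w)$. Then $\|\hat z-z\|\leq\frac12\|z^0-z\|$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:anchor}, we may add constants to $z$, $\hat z$ and $z^0$, rescaling their prices, so that all three lie in $\bar z+[0,1]^V$. Apply Lemma~\ref{lem:compare} with $d=\hat z-z$. The two markets have the same utilities, so $\Delta_{ij}(d)\geq0$ on the spending arcs of $z$. For all pairs we have $\Delta_{ij}(d)\geq-2$ and $p_j\geq\bar p_j$. Since $\psi(t)\geq t^2/4$ for $t\geq-2$, we obtain
\[\frac14\|d\|^2\leq\sum_{i,j}(M_{ij}-\hat M_{ij})\,\xi_i\,\xi'_j,\qquad\text{where }\xi=e^{-d}\text{ and }\xi'=e^{\hat z-z^0}.\]
The exponential is $e$-Lipschitz on $[-1,1]$, and $M_{ij}\leq e\,w_{ij}\bar p_j$. So (\ref{eq:sketch}) bounds the right side by $\frac{e^3}{250}\|d\|\,\|\hat z-z^0\|$. As $4e^3/250<\frac13$, we get $\|d\|\leq\frac13(\|d\|+\|z-z^0\|)$.\qed
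\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:private}.}
Let $\delta'=\delta/(4N)$ and $\zeta=\delta'e^{-2\Gamma}/6$. The protocol runs in phases, starting from the anchor $\bar p=(1,\dots,1)$. We maintain $D(\bar p,p^*)\leq\Gamma$, which holds initially by (\ref{eq:gamma}) and implies $\osc(\ln\bar p)\leq2\Gamma$.

A phase starts from $p^0=\bar p$ and $z^0=\bar z$, and repeats the following $\lceil\log_2(1/\zeta)\rceil$ times. The parties perform a refinement step from the current prices $p^t$. They then apply Theorem~\ref{thm:main}(a) to $(\bar u,\hat w)$ with accuracy $\zeta/4$. For this, each agent scales her row of $\bar u$ into $[1,2e^{2\Gamma}]$, which does not affect equilibrium prices. They scale and round the result to positive integers $p^{t+1}$ of size $O(e^{2\Gamma}/\zeta)$, so that $D(p^{t+1},\hat p)\leq\zeta$, where $\hat p$ denotes the prices of $\hat z$.

For the analysis, extend $\ln p^{t+1}$ to a vector $z^{t+1}$ with $\osc(z^{t+1}-\hat z)\leq\zeta$. Then $\osc(z^{t+1}-\bar z)\leq\ln2+\zeta\leq1$, so Lemma~\ref{lem:refine} applies at every step and gives
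\[\|z^{t+1}-z\|\leq\tfrac12\|z^t-z\|+\zeta.\]
Initially $\|z^0-z\|\leq1$, so at the end of the phase $\|z^t-z\|\leq3\zeta$. Every weight $w_{ij}\bar p_j$ in this seminorm is at least $e^{-2\Gamma}/(mW)\geq e^{-3\Gamma}$. Comparing two goods through any agent gives $D(p^t,p)\leq6\zeta e^{3\Gamma/2}\leq\delta'$.

We take $p^t$ as the next anchor. By Lemma~\ref{lem:anchor}, and since $\delta'\leq\frac1{16}$,
\[D(p^t,p^*)\leq\max\{\delta',D(\bar p,p^*)-\tfrac12\}.\]
This maintains the invariant, and after $\lceil2\Gamma\rceil$ phases we have $D(\bar p,p^*)\leq\delta'$.

Finally, each agent announces $\bar p\cdot w_i$. The parties apply Theorem~\ref{thm:main}(a), with accuracy $\delta'$, to the Fisher market with utilities $u$ and endowments $w'_{ij}=\bar p\cdot w_i/\sum_{j'}\bar p_{j'}\geq1/W$. They output the result $(p,x)$. It sells every good exactly and satisfies (ii).

Define $w^*$ from $p^*$ in the same way. Then $z^*$ is an equilibrium of $(u,w^*)$, it is the only one up to a constant, and $w'\approx_{\delta'}w^*$. By Proposition~\ref{pro:stable}, after scaling, $p$ is within $e^{\pm(N+1)\delta'}$ of $p^*$, and the utilities are within $e^{\pm(2N+2)\delta'}$ of their equilibrium values. The spending $p\cdot w'_i$ is within $e^{\pm(N+2)\delta'}$ of $p^*\cdot w_i$, and the income $p\cdot w_i$ is within $e^{\pm(N+1)\delta'}$ of it. Since $(2N+3)\delta'\leq\delta$, the remaining guarantees follow.

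There are $O(\log^2(NUW/\delta))$ refinement steps. The cost of each, including its call to Theorem~\ref{thm:main}(a), is $O(kN\log^6(NUW/\delta))$.\qed

\begin{corollary}\label{cor:zero}
Let the private endowments be nonnegative multiples of $1/W$. Within the bound of Theorem~\ref{thm:private}, the parties can find prices and affordable bundles such that no good is oversold, every agent gets at least $1-3\delta$ times the best utility she can afford, and the unsold goods have at most a fraction $2\delta$ of the total value.
\end{corollary}
\begin{proof}
Let $\alpha=1/\lceil1/\delta\rceil$, and apply Theorem~\ref{thm:private} to the endowments $(1-\alpha)w_{ij}+\alpha/n$. This market is strongly connected, so it has an equilibrium \cite{Gale,DGV}. Scale down each bundle that costs more than $p\cdot w_i$ until it costs exactly that. Every agent then spends at least $e^{-\delta}(1-\alpha)\,p\cdot w_i$, all of it on goods that satisfy (ii). The claims follow.\qed
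\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:anchor} and~\ref{lem:sketch}}
\subsubsection{Proof of Lemma~\ref{lem:anchor}.}
Let $v=z-\bar z$. By construction, $\Delta_{ij}(\bar z)-\ln2\leq\ln\bar u_{ij}\leq\Delta_{ij}(\bar z)$. So $v_i-v_j\leq\ln2$ for all pairs, and $v_j\leq v_i$ on the spending arcs of $z$. Every vertex lies on a spending arc, so $v$ attains its maximum at an agent and its minimum at a good. Hence $\osc(v)\leq\ln2$.

Now let $w'=w$ and $d=z^*-z$. If $d$ is constant, we are done. Otherwise let $S=\{d\geq\theta\}$ be any nonempty proper upper level set. Since $u\leq\bar u$, we have $d_j\leq d_i$ on the spending arcs of $z^*$, so none of them enters $S$. Some income arc has exactly one end in $S$. By Lemma~\ref{lem:cut} with $\eta=0$, some spending arc $i\to j$ of $z$ leaves $S$. On this arc,
\[\ln\bar u_{ij}=\Delta_{ij}(z)>\Delta_{ij}(z^*)\geq\ln u_{ij}.\]
Thus $\bar u_{ij}=\bar p_j/(2\bar\beta_i)$ and $v_i-v_j=\ln2$. This forces $v_i=\max v$ and $v_j=\min v$.

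Taking $S=\{d=\max d\}$ gives an agent at which both $d$ and $v$ are largest. Taking $S=\{d>\min d\}$ gives a good at which both are smallest. Therefore
\[\osc(z^*-\bar z)=\osc(d+v)=\osc(d)+\ln2\geq D(p,p^*)+\ln2.\]
Finally, $\beta^*_i=\min_jp^*_j/u_{ij}$ and $\bar\beta_i=\min_j\bar p_j/u_{ij}$, so $\beta^*_i/\bar\beta_i$ lies between the extreme values of $p^*_j/\bar p_j$. Hence $\osc(z^*-\bar z)=D(\bar p,p^*)$.\qed

\subsubsection{Proof of Lemma~\ref{lem:sketch}.}
View $M$ as a weighted bipartite graph on $V$. We use two known results.

The first is expander decomposition \cite{KVV,ST}. The vertices of a graph with integer weights of total $T'$ can be partitioned so that at most half the weight runs between parts, and every part with at least two vertices induces a graph of conductance $\Omega(1/\log(2T'))$. Repeat this on the edges between parts. This writes $M=\sum_HM^H$ as a sum of connected pieces, with each vertex in $O(\log(NT))$ pieces. Let $\deg_H$ be the weighted degree in piece $H$, and let $q_H(\xi)=\sum_{v\in H}\deg_H(v)\xi_v^2$. By Cheeger's inequality, for some $\mu=\Omega(1/\log^2(NT))$ that depends only on $N$ and $T$,
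\begin{equation}\label{eq:cheeger}
\mu\min_{a\in\mathbb R}q_H(\xi-a)\leq\|\xi\|^2_{M^H}\leq2q_H(\xi).
\end{equation}

The second is spectral sparsification \cite{BSS}. For $\rho\in(0,1)$, each piece has a reweighted subgraph $Y^H$ with $O(|H|/\rho^2)$ edges such that $\|\xi\|^2_{Y^H}$ is within a factor $1\pm\rho$ of $\|\xi\|^2_{M^H}$ for all $\xi$. Take $\rho=\mu/2000$. Rounding the weights of $Y^H$ to multiples of $\rho/N$ changes its quadratic form by at most $2\rho\sum_{v\in H}\xi_v^2\leq2\rho\,q_H(\xi)$. After rounding,
\[\big|\|\xi\|^2_{M^H}-\|\xi\|^2_{Y^H}\big|\leq4\rho\,q_H(\xi).\]
Fix these choices for every $M$. The sketch lists, for each piece, its vertices, its degrees and the rounded graph $Y^H$. It has $O(N\log^6(NT))$ bits.

Suppose that $\hat M$ has the same sketch. Its pieces correspond to those of $M$, and $E=M^H-\hat M^H$ has zero row and column sums. The quadratic forms of $M^H$ and $\hat M^H$ differ by $-2\sum E_{ij}\xi_i\xi_j$, so $|\sum E_{ij}\xi_i\xi_j|\leq4\rho\,q_H(\xi)$ for all $\xi$. Apply this to the vector that equals $t(\xi-a)$ on the agents and $(\xi'-a')/t$ on the goods. The left side does not depend on $t>0$, $a$ or $a'$. Optimizing over them and using (\ref{eq:cheeger}), we get
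\[\Big|\sum_{i,j}E_{ij}\xi_i\xi'_j\Big|\leq\frac{8\rho}{\mu}\|\xi\|_{M^H}\|\xi'\|_{M^H}=\frac1{250}\|\xi\|_{M^H}\|\xi'\|_{M^H}.\]
Summing over the pieces and applying the Cauchy-Schwarz inequality gives (\ref{eq:sketch}).\qed

\section{Future Work}
Algorithm~\ref{alg} returns an exact equilibrium whatever the ties, but with many tied short cycles the number $\tau$ can be quadratic. We do not know whether exact equilibria of all such markets can be found with nearly linear communication. For private endowments with zero entries, we do not know whether every price can be approximated multiplicatively at nearly linear cost.

Our protocol hears one bid per round. If each of $n$ separate agents is charged for her silence, its cost becomes quadratic. It would be interesting to reach nearly linear cost in that model, or to use far fewer rounds. The corresponding questions for matching are raised in \cite{Nisan,BBEMN}.

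\appendix
\section{Proofs for Section~\ref{sec:prelim}}\label{app:structure}
\subsubsection{Proof of Lemma~\ref{lem:cut}.}
Let $X$ and $Y$ be the total flows on the income arcs of $z$ that leave and enter $S$, respectively. Define $X'$ and $Y'$ in the same way for $z'$. By flow conservation and the hypotheses, $X\geq Y$ and $X'\leq Y'$. Let $\theta^+=\min_Sd$ and $\theta^-=\max_{V\setminus S}d$. An income arc that leaves $S$ starts at a good in $S$, and one that enters $S$ starts at a good outside. Hence
\[e^{\theta^+-\eta}X\leq X'\leq Y'\leq e^{\theta^-+\eta}Y\leq e^{\theta^-+\eta}X.\]
Since $\theta^+-\theta^->2\eta$, we get $X=0$. So no flow of $z$ leaves $S$, and by conservation none enters.\qed

\subsubsection{Proof of Proposition~\ref{pro:stable}.}
By Theorem~\ref{thm:known}, $(u,w)$ has an equilibrium $z$. Let $\theta_1<\dots<\theta_h$ be the values of $d=z'-z$. Define
\[\varphi(\theta_1)=\theta_1+(N-1)\eta,\qquad\varphi(\theta_{r+1})=\varphi(\theta_r)+\max\{0,\theta_{r+1}-\theta_r-2\eta\},\]
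and let $z''=z+\varphi(d)$. Since $|\varphi(\theta_r)-\theta_r|\leq(N-1)\eta$, we have $\|z''-z'\|_\infty\leq N\eta$. We check that $z''$ is an equilibrium of $(u,w)$.

We have $d_j-d_i\geq-\eta$ on the spending arcs of $z$, and $d_j-d_i\leq\eta$ on those of $z'$. So whenever $\theta_{r+1}-\theta_r>2\eta$, Lemma~\ref{lem:cut} applies to $S=\{d>\theta_r\}$, and no arc of $z$ crosses this gap. Hence $\varphi(d)$ takes the same value at the two ends of every arc of $z$. Multiply the flow on each arc by the exponential of this value. The result is a circulation whose income arcs carry $w_{ij}e^{z''_j}$ and whose spending arcs have slack zero at $z''$.

It remains to check the other slacks. By construction, $\varphi(d_i)-\varphi(d_j)\leq\max\{0,d_i-d_j-2\eta\}$. With slacks taken with respect to $u$, we have $s_{ij}(z)\geq0$ and $s_{ij}(z)=s_{ij}(z')+d_i-d_j\geq d_i-d_j-\eta$. Therefore $s_{ij}(z'')=s_{ij}(z)-(\varphi(d_i)-\varphi(d_j))\geq0$.\qed

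\subsubsection{Proof of Proposition~\ref{pro:range}.}
Let $\gamma=\ln(mUW)$. Suppose that two consecutive values $\theta^-<\theta^+$ of an equilibrium potential $z$ differ by more than $\gamma$, and let $S=\{z\geq\theta^+\}$. Spending arcs have $0\leq\Delta_{ij}(z)\leq\ln U$, so none crosses between $S$ and its complement. An income arc leaving $S$ would carry at least $e^{\theta^+}/W$. This exceeds $me^{\theta^-}$, which bounds the total flow entering $S$. So no arc leaves $S$, and by conservation none enters.

Lower $z$ uniformly on $S$ until the gap equals $\gamma$, and scale the flows inside $S$ accordingly. Only pairs with $i\notin S$ and $j\in S$ lose slack, and they still have $\Delta_{ij}(z)\geq\gamma\geq\ln U$. So we still have an equilibrium. Treating every large gap in this way gives $\max z-\min z\leq(N-1)\gamma$, and a shift finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}
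Let $s=\lfloor(n-1)/3\rfloor$. The market has a hub agent and agents $a_r,g_r,h_r$ for $1\leq r\leq s$. Each good is named after its owner. Any remaining agents want only their own goods. The hub values each good $a_r$ at $1$. The agents $g_r$ and $h_r$ value the hub's good at $1$. Agent $a_r$ values good $h_r$ at $1$ and good $g_{\pi(r)}$ at $\theta_r\in[1,U]$, where $\pi$ is a permutation. All other utilities are zero. An equilibrium exists, and the bipartite utility graph is a forest, so there is no tied cycle. The first party holds the agents $a_r$. The second holds the others, so its input is fixed.

In a $\delta$-equilibrium, agent $a_r$ is the only buyer of $h_r$ and of $g_{\pi(r)}$. The allocation therefore reveals $\pi$. By condition (ii), the ratio of these two prices reveals $\theta_r$ within a factor $e^{\pm\delta}$. Let each $\theta_r$ range over the $J=1+\lfloor\ln U/(3\delta)\rfloor$ powers of $e^{3\delta}$ in $[1,U]$. Then no output is valid for two of the $s!\,J^s$ inputs.

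By averaging, some fixed choice of the random bits succeeds on at least $2/3$ of these inputs, and these inputs must have distinct transcripts. The cost is therefore at least $\log_2(\frac23s!\,J^s)=\Omega\big(n\log\frac{n\log U}{\delta}\big)$. For exact equilibria, let each $\theta_r$ range over $\{1,\dots,U\}$ instead, which gives $\Omega(n\log(nU))$.\qed

\end{document}
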